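# A Short Proof of the Optimal Execution Theorem for a General One-Sided Limit-Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predoiu, Shaikhet, and Shreve determined how to buy a given number of shares by a given time, at least expected cost, from a one-sided limit-order book of arbitrary fixed shape and infinite depth. In their model the investor never sells, the unaffected price is a continuous nonnegative martingale, and the book refills at a rate that is a strictly increasing, locally Lipschitz function of the missing volume, vanishing at zero. Some optimal strategy then consists of at most three lump purchases, separated by periods in which buying exactly offsets the refilling. We give a short, self-contained proof of this theorem. A Lagrange multiplier reduces the problem to two scalar minimizations, and the multiplier is found from the connectedness of an interval. The proof needs no convex hull, no one-sided derivatives, and no division into cases. It also yields their convexity criterion for omitting the middle lump, and uniqueness under strict convexity.

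**Key words.** optimal execution, limit-order book, resilience, Lagrange multiplier

**AMS subject classifications.** 91G80, 49K45, 91B26

## 1. Introduction.

We study an investor who must acquire $\overline X$ shares during $[0,T]$ from the sell side of a limit-order book. Each purchase removes the cheapest orders and so raises the price of the next one. Meanwhile the book refills at rate $h(E_t)$, where $E_t$ is the volume currently missing. The investor may buy in lumps or continuously, may not sell, and minimizes expected cost. The book has a fixed shape relative to a martingale price, and this shape may have gaps and atoms.

Under the assumptions recalled in section 2, Predoiu, Shaikhet, and Shreve [10, Theorem 4.5] show that some optimal strategy holds $E$ at one level, raises it once to a second level, and ends with a lump purchase at time $T$. If a certain function $g$ is convex, one level suffices, and if $g$ is strictly convex, the optimal strategy is unique [10, Theorem 4.2]. This paper reproves both theorems. The results are theirs, and our contribution is the proof.

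The model goes back to Obizhaeva and Wang [9], whose book has constant density. Alfonsi, Fruth, and Schied [1] allow a positive continuous density and solve the discrete-time problem by Lagrange multipliers, assuming exponential resilience and the injectivity of an auxiliary function. Alfonsi and Infante Acevedo [2] let the depth of such a book vary in time. Under further conditions on its shape, they use multipliers in discrete time and a verification argument in continuous time. Hey, Mastromatteo, Muhle-Karbe, and Webster [5] solve trading problems with concave impact by taking the impact as the control and optimizing pointwise.

For an arbitrary book, the only proof we know is the original one [10]. It expresses the cost through $E$, replaces $g$ by its convex hull, applies Jensen's inequality, and minimizes over $E_T$. Two substantial tasks remain. One is to describe the set where the hull touches $g$. The other is to show that the last lump of the resulting strategy is not a sale. This is done with one-sided derivatives, once for convex $g$ and again for general $g$, where the argument splits into two cases and three subcases.

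We keep the cost formula of [10], with a shorter derivation, and replace the rest. Let $\psi(x)$ be the marginal price at volume $x$, measured from the martingale price. If each share bought earns a reward $p$, the net cost is least when $E_T$ is a volume $e$ at which $\psi$ crosses $p$ and the earlier levels minimize $(\psi(x)-p)h(x)$. This function vanishes at $0$ and is nonnegative beyond $e$. Its minimizers can therefore be taken in $[0,e]$, which is exactly what keeps the last lump from being a sale. It remains to move $(e,p)$ along the graph of $\psi$ until the total purchase can be made equal to $\overline X$. The two proofs are dual to one another, since $p$ is the slope of a line supporting $g$.

The tools are classical. That a global minimizer of a Lagrangian solves the constrained problem, with or without convexity, is the principle stated by Everett [4]. We parametrize a monotone graph by the sum of its coordinates, following Minty [7]. The connectedness step is the elementary argument behind the one-dimensional case of Kakutani's theorem [6].

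Section 2 states the model, and section 3 derives the cost formula. Section 4 proves the two theorems and works an example. Two brief appendices construct $E$ and remove the martingale. No result of [10] is assumed.

## 2. The model.

Fix $T>0$ and $\overline X>0$. The unaffected ask price $A_t$, $0\le t\le T$, is a continuous nonnegative martingale for a filtration satisfying the usual conditions.

The *shadow book* is a measure $\mu$ on $[0,M)$, where $0<M\le\infty$. It has infinite total mass and is finite on compact subsets of $[0,M)$. In the undisturbed book, $F(x)\triangleq\mu([0,x))$ shares are offered at prices below $A_t+x$. Put $\psi(0)\triangleq0$ and
$$
\psi(y)\triangleq\sup\{x\ge0: F(x)<y\},\qquad y>0 .
$$
The function $\psi$ takes values in $[0,M)$ and is nondecreasing and left continuous. Buying $y$ shares at once from the undisturbed book costs $yA_t+\Phi(y)$, where
$$
\Phi(y)\triangleq\int_{[0,\psi(y))}\xi\,\mu(d\xi)+\big[y-F(\psi(y))\big]\psi(y). \tag{2.1}
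$$

A *purchasing strategy* is an adapted, nondecreasing, right-continuous process $X$ with $X_{0-}=0$ and $X_T=\overline X$. We write $X^c$ for its continuous part. The *resilience function* $h$ is strictly increasing and locally Lipschitz on $[0,\infty)$, with $h(0)=0$. The *volume effect process* $E$ is the nonnegative solution of
$$
E_t=X_t-\int_0^t h(E_s)\,ds,\qquad 0\le t\le T, \tag{2.2}
$$
with $E_{0-}=0$. Appendix A shows that $E$ exists, is unique and adapted, and takes values in $[0,\overline X]$. By (2.2), it is right continuous, has finite variation, and has the same jumps as $X$.

**Definition 2.1.** The *cost* of a purchasing strategy $X$ is
$$
C(X)\triangleq C_0(X)+\int_{[0,T]}A_t\,dX_t,
$$
where
$$
C_0(X)\triangleq\int_0^T\psi(E_t)\,dX^c_t+\sum_{0\le t\le T}\big[\Phi(E_t)-\Phi(E_{t-})\big]. \tag{2.3}
$$
A strategy is *optimal* if it minimizes $\mathbb EC(X)$ over all purchasing strategies.

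This is the model of [10], less three assumptions that we do not need: $\mathbb E\max_tA_t<\infty$, $F(x)>0$ for $x>0$, and $h(\infty)>\overline X/T$.

## 3. Reduction of the problem.

Appendix B shows that $\mathbb E\int_{[0,T]}A_t\,dX_t=\overline X\,\mathbb EA_0$ for every strategy. A strategy is therefore optimal if and only if it minimizes $\mathbb EC_0(X)$. The following formula for $C_0$ is Theorem 3.2 of [10].

**Theorem 3.1.** *We have $\Phi(y)=\int_0^y\psi(\eta)\,d\eta$ for $y\ge0$, and on each path of each purchasing strategy,*
$$
C_0(X)=\Phi(E_T)+\int_0^T\psi(E_t)h(E_t)\,dt. \tag{3.1}
$$

*Proof. Step 1.* Let $\eta>0$ and $0\le x<M$. If $\eta>F(x)$, then $\psi(\eta)\ge x$. If $\eta<F(x)$, then $\psi(\eta)<x$, because $F$ is left continuous. Thus $\{\eta>0:\psi(\eta)<x\}$ is the interval $(0,F(x))$, up to an endpoint, and $\psi$ carries Lebesgue measure to $\mu$.

Take $x=\psi(y)$. Then $F(x)\le y$, and the first term of (2.1) is $\int_0^{F(x)}\psi$. Since $\psi=x$ on $(F(x),y]$, the second term is $\int_{F(x)}^y\psi$.

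*Step 2.* We use the chain rule [11, p. 78]: if $V$ is right continuous and of finite variation, $V_{0-}=0$, and $G$ is continuously differentiable, then
$$
G(V_T)-G(0)=\int_0^TG'(V_t)\,dV^c_t+\sum_{0\le t\le T}\big[G(V_t)-G(V_{t-})\big].
$$
Take $V=E$, so that $dV^c_t=dX^c_t-h(E_t)\,dt$. For every continuous $f=G'$ on $[0,\overline X]$, we obtain
$$
\int_0^Tf(E_t)\,dX_t^c+\sum_{0\le t\le T}\int_{E_{t-}}^{E_t}f(y)\,dy=\int_0^{E_T}f(y)\,dy+\int_0^Tf(E_t)h(E_t)\,dt. \tag{3.2}
$$
Each side is the integral of $f$ against a Borel measure of mass $\overline X$ on $[0,\overline X]$. Finite Borel measures that agree on continuous functions are equal, so (3.2) holds for every bounded Borel $f$. With $f=\psi$ it becomes (3.1). ∎

## 4. Solution of the execution problem.

Suppose that $0\le x_1\le x_2\le e$ and $0\le t_0\le T$ satisfy
$$
e+t_0h(x_1)+(T-t_0)h(x_2)=\overline X. \tag{4.1}
$$
Define
$$
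E_t=\begin{cases}x_1,&0\le t<t_0,\\ x_2,&t_0\le t<T,\\ e,&t=T,\end{cases}
\qquad X_t=E_t+\int_0^th(E_s)\,ds. \tag{4.2}
$$
Then $X$ is nondecreasing and right continuous, and $X_T=\overline X$. So $X$ is a deterministic purchasing strategy with volume effect $E$. In the terminology of [10], it is a *Type B strategy*. When $0<t_0<T$, it buys the lumps $x_1$, $x_2-x_1$, and $e-x_2$ at times $0$, $t_0$, and $T$, and between them it buys at the rates $h(x_1)$ and $h(x_2)$. It is a *Type A strategy* if $E$ is constant on $[0,T)$, so that there is no middle lump.

For $p\ge0$ and $x\in[0,\overline X]$, set
$$
\Phi_p(x)\triangleq\int_0^x\big(\psi(y)-p\big)\,dy,\qquad L_p(x)\triangleq\big(\psi(x)-p\big)h(x).
$$
Minima and minimizers of these functions are always taken over $[0,\overline X]$. Both minima are attained. Indeed, $\Phi_p$ and $h$ are continuous, and $\psi h$ is nondecreasing and left continuous, hence lower semicontinuous.

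Every strategy satisfies $\overline X=E_T+\int_0^Th(E_t)\,dt$. Subtracting $p$ times this identity from (3.1) gives, on every path,
$$
C_0(X)-p\overline X=\Phi_p(E_T)+\int_0^TL_p(E_t)\,dt\ \ge\ \min\Phi_p+T\min L_p. \tag{4.3}
$$
Equality holds if and only if $E_T$ minimizes $\Phi_p$ and $E_t$ minimizes $L_p$ for almost every $t$. The bound does not depend on $X$, so a deterministic strategy that attains it for some $p$ is optimal. The next lemma supplies such a $p$.

**Lemma 4.1.** *There exist $p\ge0$ and $0\le x_1\le x_2\le e\le\overline X$ such that $e$ minimizes $\Phi_p$, both $x_1$ and $x_2$ minimize $L_p$, and*
$$
e+Th(x_1)\le\overline X\le e+Th(x_2). \tag{4.4}
$$

*Proof. Step 1.* We trace the graph of $\psi$, with its jumps filled in. For $s\in I\triangleq[0,\overline X+\psi(\overline X)]$, let
$$
e(s)\triangleq\max\{y\in[0,\overline X]:y+\psi(y)\le s\},\qquad p(s)\triangleq s-e(s).
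$$
The maximum exists because $\psi(0)=0$ and $\psi$ is left continuous. As the generalized inverse of a strictly increasing function, $e(\cdot)$ is continuous, and hence so is $p(\cdot)$. Moreover,
$$
\psi\le p(s)\ \text{ on }[0,e(s)],\qquad \psi\ge p(s)\ \text{ on }(e(s),\overline X]. \tag{4.5}
$$
The first inequality holds because $\psi(e(s))\le s-e(s)$, and it shows that $p(s)\ge0$. For the second, note that $\psi(y)\ge\psi(z)>s-z$ when $e(s)<z\le y\le\overline X$, and let $z\downarrow e(s)$.

By (4.5), $e(s)$ minimizes $\Phi_{p(s)}$. Also by (4.5), $L_{p(s)}\ge0=L_{p(s)}(0)$ on $(e(s),\overline X]$, so $L_{p(s)}$ has a minimizer in $[0,e(s)]$.

*Step 2.* Let
$$
K\triangleq\big\{(s,x): s\in I,\ 0\le x\le e(s),\ L_{p(s)}(x)\le L_{p(s)}(y)\text{ for all }y\in[0,\overline X]\big\}.
$$
For each $y$, the function $(s,x)\mapsto L_{p(s)}(x)-L_{p(s)}(y)$ is lower semicontinuous, so $K$ is compact. The sets
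$$
\begin{aligned}
I_1&\triangleq\{s: e(s)+Th(x)\le\overline X\text{ for some }x\text{ with }(s,x)\in K\},\\
I_2&\triangleq\{s: e(s)+Th(x)\ge\overline X\text{ for some }x\text{ with }(s,x)\in K\}
\end{aligned}
$$
are projections of compact sets and are therefore closed. By Step 1, they cover $I$. The left endpoint of $I$ belongs to $I_1$, since there $e(s)=0$ and so $x=0$. The right endpoint belongs to $I_2$, since there $e(s)=\overline X$.

Because $I$ is connected, $I_1$ and $I_2$ have a common point $s$. Take $p=p(s)$ and $e=e(s)$, and let $x_1$ and $x_2$ be the points $x$ provided by $s\in I_1$ and $s\in I_2$. Then (4.4) holds, and it forces $x_1\le x_2$ because $h$ is strictly increasing. ∎

From now on, $p$, $x_1$, $x_2$, and $e$ are as in Lemma 4.1.

### 4.1. Type A strategies under convexity.

Define $g(y)\triangleq y\,\psi(h^{-1}(y))$ for $0\le y\le h(\overline X)$, so that $L_p(x)=g(h(x))-ph(x)$.

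**Theorem 4.2** ([10, Theorem 4.2]). *In the model of section 2, suppose that $g$ is convex on $[0,h(\overline X)]$. Then some Type A strategy is optimal. If $g$ is strictly convex there, every optimal strategy coincides with this one almost surely.*

*Proof.* The convex function $g(y)-py$ attains its minimum at $h(x_1)$ and at $h(x_2)$, and hence at every point between them. By (4.4), $(\overline X-e)/T$ is such a point. It equals $h(x)$ for some $x\in[x_1,x_2]$, and this $x$ minimizes $L_p$. The Type A strategy with $E=x$ on $[0,T)$ and $E_T=e$ gives equality in (4.3), so it is optimal.

If $g$ is strictly convex, $x$ is the only minimizer of $L_p$. Any optimal strategy must give equality in (4.3) almost surely. It then has $E_t=x$ for almost every $t$, and by right continuity for every $t<T$. Equation (2.2) and $X_T=\overline X$ now determine $X$. ∎

### 4.2. Type B strategies.

**Theorem 4.3** ([10, Theorem 4.5]). *In the model of section 2, with no convexity assumption on $g$, some Type B strategy is optimal.*

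*Proof.* The left side of (4.1) is affine in $t_0$, and by (4.4) it equals $\overline X$ for some $t_0\in[0,T]$. The strategy (4.2) then gives equality in (4.3), so it is optimal. ∎

*Remark* 4.4 (all optimal strategies). Since the bound (4.3) is attained, a strategy is optimal if and only if, almost surely, $E_T$ minimizes $\Phi_p$ and $E_t$ minimizes $L_p$ for every $t<T$. We may say "every" because $E$ is right continuous and the minimizers of $L_p$ form a closed set.

In particular, the optimal strategy is unique if $L_p$ has just one minimizer. It is also unique if $L_p$ has two minimizers and $\Phi_p$ has one. In that case $E$, having no downward jumps, can change level on $[0,T)$ only once, from the lower to the higher, and (4.1) fixes the time of the change. Compare [10, Remark 4.7].

### 4.3. An example with a middle lump.

*Example* 4.5 (a book with a gap). We revisit [10, Example 2.2]. Let $0<a<b$, let $\mu$ be Lebesgue measure on $[0,\infty)\setminus(a,b)$, and take $T=1$ and $h(x)=x$. With $d=b-a$, we have $\psi(y)=y$ for $y\le a$ and $\psi(y)=y+d$ for $y>a$. Set $\beta=a+\sqrt{ad}$, and assume that $2\beta+a<\overline X<3\beta$.

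For $p=2\beta+d$, the only minimizer of $\Phi_p$ is $e=2\beta$. On $[0,a]$, the function $L_p(x)=x(x-p)$ decreases strictly to $L_p(a)=-\beta^2$. On $(a,\overline X]$, we have $L_p(x)=(x-\beta)^2-\beta^2$. The minimizers of $L_p$ are thus $x_1=a$ and $x_2=\beta$, and (4.4) holds. By Remark 4.4, the optimal strategy is unique. It buys the lumps $a$, $\beta-a$, and $\beta$ at times $0$, $t_0=(3\beta-\overline X)/(\beta-a)$, and $1$, and between them it buys at the rates $a$ and $\beta$.

## Appendix A. The volume effect process.

**Lemma A.1.** *For each purchasing strategy $X$, equation (2.2) has exactly one nonnegative solution $E$. It is adapted and satisfies $E\le\overline X$.*

*Proof.* The function $\tilde h(x)\triangleq h(\min\{x^+,\overline X\})$ is bounded and Lipschitz on $\mathbb R$. On each path, Picard iteration from zero converges to the unique solution of
$$
R_t=\int_0^t\tilde h(X_s-R_s)\,ds. \tag{A.1}
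$$
The solution $R$ is continuous and nonnegative, and it is adapted because the iterates are.

Suppose that $R_t>X_t$ for some $t$. Since $R_0=0\le X_t$, there is a last time $r<t$ with $R_r=X_t$. For $r<s\le t$ we have $R_s>X_t\ge X_s$, so the integrand in (A.1) vanishes. Hence $R_t=R_r=X_t$, a contradiction. Therefore $E\triangleq X-R$ takes values in $[0,\overline X]$, where $\tilde h=h$, and it solves (2.2).

Conversely, any nonnegative solution of (2.2) satisfies $E\le X\le\overline X$, so $X-E$ solves (A.1). This gives uniqueness. ∎

## Appendix B. The martingale term.

The proof below is the usual time-change argument; see [3, Chapter VI].

**Lemma B.1.** *Every purchasing strategy satisfies $\mathbb E\int_{[0,T]}A_t\,dX_t=\overline X\,\mathbb EA_0$.*

*Proof.* For $0<u\le\overline X$, let $\tau_u\triangleq\min\{t:X_t\ge u\}$. Then $\tau_u\le t$ if and only if $u\le X_t$. Consequently $\tau_u$ is a stopping time bounded by $T$, it is jointly measurable in $(u,\omega)$, and $u\mapsto\tau_u$ carries Lebesgue measure on $(0,\overline X]$ to the measure $dX$ on $[0,T]$. Optional sampling gives $\mathbb EA_{\tau_u}=\mathbb EA_0$. Since $A\ge0$, Tonelli's theorem yields
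$$
\mathbb E\int_{[0,T]}A_t\,dX_t=\int_0^{\overline X}\mathbb EA_{\tau_u}\,du=\overline X\,\mathbb EA_0 .
$$
∎
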